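# On the finite satisfiability of recursive node classifiers with counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-way graded μ-calculus describes node classifiers that count neighbors, follow edges in both directions and use recursion. Its satisfiability problem is well understood when infinite graphs are allowed. For finite graphs, decision procedures have been known for over twenty years if either counting or recursion is dropped, but, to our knowledge, the decidability of the whole logic has remained open. We prove that the problem is decidable and EXPTIME-complete. The result holds with numbers written in binary, and also on simple undirected graphs. The proof replaces a graph with the unfolding trees of its nodes, stores the recursion in numerical node features, and reduces the resulting infinite linear system to finitely many patterns. As a consequence, the monadic second-order theory of the unfolding trees of finite undirected graphs is decidable. We also show that the size of the smallest finite model of a formula has no elementary bound.

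## 1 Introduction

Graph Neural Networks (GNNs) classify a node by repeatedly aggregating information from its neighbors. Modal logics with counting are a natural specification language for such classifiers. Graded modal formulas can be computed by GNNs with a fixed number of layers [2], and formulas of the graded μ-calculus, which adds fixed points, can be computed by recurrent GNNs [3]. The most basic question about a specification is whether some node of some graph satisfies it. Implication and equivalence of specifications reduce to this question.

When edges are undirected, or can be followed backwards, it matters whether the graph must be finite. Suppose that the labels are 0, 1, 2, and that every node with label $i$ has exactly two neighbors with label $i+1$ and one with label $i-1$, modulo 3. An infinite tree meets this requirement. In a finite graph, each label would be twice as frequent as the preceding one, which is impossible.

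Over arbitrary graphs, satisfiability of the two-way graded μ-calculus is EXPTIME-complete [4]. Over finite graphs, the problem was solved without fixed points in [8, 9] and without counting in [6]. The two solutions use different tools. Counting leads to linear equations on the number of nodes of each type, whereas least fixed points forbid certain cycles, of any length. We are not aware of any earlier decision procedure for the combination.

Our proof bears some resemblance to the method used by D'Inverno, Bianchini, Sampoli and Scarselli [1] to prove that GNNs are universal approximators for node tasks. They replace a graph with the unfolding trees of its nodes, encode the outcome of the recursion in numerical features, and reduce a continuum of labels to finitely many patterns. These three steps have loose analogues in our proof. The last one rests on a different argument, because here the size of the graph is unbounded and no approximation error is allowed.

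The contributions are the following.

- We prove that finite satisfiability of the two-way graded μ-calculus is EXPTIME-complete, with arbitrary nesting of fixed points and numbers in binary.
- We give an algorithm for homogeneous linear systems whose nonnegative unknowns and equations are indexed by tuples of rationals in an order-invariant way.
- We show that one can decide whether a monadic second-order (MSO) property of trees holds for the unfolding tree of some node of a finite undirected graph.
- We construct finitely satisfiable formulas whose smallest finite models have non-elementary size.

Section 2 reviews related work, and Section 3 fixes the notation. The results are stated and discussed in Section 4 and illustrated in Section 5. Section 6 concludes. The proofs are in the Appendix.

## 2 Related Work

The logic studied here is also known as the full graded μ-calculus and, in description logic, as $\mu\mathcal{ALCQI}$. Its unrestricted satisfiability problem is decided with automata on infinite trees [4, 5]. That problem becomes undecidable if nominals, that is, names for single nodes, are added [11].

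For finite models, Calvanese [8] handled counting and converse by linear inequalities. Lutz, Sattler and Tendera [9] obtained the optimal EXPTIME bound, and Pratt-Hartmann [10] extended it to the guarded two-variable fragment with counting. Logics with counting also yield decision procedures for some GNNs of fixed depth [14]. None of these formalisms has recursion. Bojańczyk [6] decided finite satisfiability of the two-way μ-calculus, and Bárány and Bojańczyk [7] extended this to guarded fixed-point logic. Neither logic can count. Counting has been combined with particular forms of recursion, such as distinguished tree relations [12, 13], but these do not provide general fixed points.

Linear systems indexed by data values have been studied in their own right. Hofman and Lasota [15] treat ordered data when each equation is indexed by one value. For tuples of values, there are algorithms for linear programs over unordered data [16], and for equations without sign constraints over ordered data [17]. Our reduction needs order, tuples and nonnegativity together.

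Several of our tools are classical. The ranks are a form of the signatures of Streett and Emerson [20]. Lemma A.3 is the construction of indiscernibles of Ehrenfeucht and Mostowski [21], and Ramsey's theorem is used for a decision problem in a related way in [22]. Lemma A.4 is a version of the fact that canonical orders are lexicographic [23]. The lower bound on model size uses the stepping-up map of Erdős and Hajnal [24], and follows the pattern of the tower bounds for almost invariant distributions in [25, 26].

## 3 Preliminaries

### 3.1 Graphs and unfolding trees

Fix a finite set of *roles* with an involution $a\mapsto\bar a$, where $a=\bar a$ is allowed. A *graph* has a set $V$ of nodes, a set $\ell_v$ of atomic labels for each node $v$, and a relation $E_a\subseteq V^2$ for each role, such that $E_{\bar a}$ is the converse of $E_a$. If $(u,v)\in E_a$, then $v$ is an *$a$-neighbor* of $u$.

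A graph is *simple* if it has no loops and each ordered pair of nodes belongs to at most one $E_a$. An *undirected graph* is a simple graph with a single role $a=\bar a$.

The *unfolding tree* $\mathbf T_v$ of a node of an undirected graph has a root labeled $\ell_v$, with one subtree $\mathbf T_u$ for each neighbor $u$ of $v$. Two nodes have the same unfolding tree exactly when color refinement never separates them [1].

### 3.2 The two-way graded μ-calculus

Formulas are generated by

$$\psi::=\top\mid\bot\mid p\mid\neg p\mid X\mid\psi\wedge\psi\mid\psi\vee\psi\mid\Diamond_a^n\psi\mid\Box_a^n\psi\mid\mu X.\psi\mid\nu X.\psi ,$$

where $p$ is an atomic label and $n\ge1$ is written in binary. The *modal* formula $\Diamond_a^n\psi$ says that at least $n$ of the $a$-neighbors satisfy $\psi$. The modal formula $\Box_a^n\psi$ says that fewer than $n$ of them violate $\psi$. We omit $n$ when it equals 1. The binders $\mu$ and $\nu$ denote least and greatest fixed points. By duality, closed formulas can be negated. A closed formula is *finitely satisfiable* if it holds at a node of a finite graph.

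Let $\mathrm{Sub}$ be the set of subformula occurrences of a closed formula $\varphi$. Give each $\theta\in\mathrm{Sub}$ a *priority* $\Omega(\theta)\le 2|\varphi|$ as follows. A fixed-point formula gets a positive priority, odd for $\mu$ and even for $\nu$, larger than the priorities of its proper subformulas. All other formulas get 0.

We use the game semantics of the logic, combined with the positional determinacy of parity games [18, 19], in the following standard form.

**Fact 3.2.1.** *The formula $\varphi$ holds at a node $v$ of a finite graph if and only if there is a directed graph on a set $Z\subseteq V\times\mathrm{Sub}$, with $(v,\varphi)\in Z$, such that:*

1. *if $(u,\theta)\in Z$ and $\theta$ is a literal or a constant, then $\theta$ is true at $u$;*
2. *within the same node, a conjunction has arcs to both conjuncts, a disjunction to one disjunct, a fixed-point formula to its body, and a variable to its binder;*
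3. *$(u,\Diamond_a^n\psi)$ has arcs to $(u',\psi)$ for at least $n$ of the $a$-neighbors $u'$ of $u$, and $(u,\Box_a^n\psi)$ has such arcs for all but fewer than $n$ of them;*
4. *the largest priority on every cycle is even.*

### 3.3 Tile systems

An *item* consists of a *sort*, which has an arity $j$, and of $j$ rational *values* $x_1<\dots<x_j$. We use two kinds of items, called *tiles* and *ports*. Let $\mathbb V$ be the rational vector space whose basis is the set of ports.

**Definition 3.3.1.** A *tile system* of width $k\ge1$ has finitely many tile sorts and port sorts, all of arity at most $k$. For each tile sort $\tau$, it specifies a *boundary*

$$\partial(\tau,x)=\sum_l c_l\,[\pi_l,x_{I_l}]\in\mathbb V .$$

The sum is finite. The integers $c_l$, the port sorts $\pi_l$ and the index sets $I_l$ depend only on $\tau$, and $x_I$ is the subtuple of $x$ indexed by $I$. A *solution* is a finite multiset of tiles whose boundaries sum to zero. A sort is *usable* if it occurs in a solution. ∎

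Let $\Gamma$ be the group of increasing bijections of $\mathbb Q$. It acts on items and on $\mathbb V$, it commutes with $\partial$, and it maps solutions to solutions. Every increasing bijection between finite sets of rationals extends to an element of $\Gamma$.

For a finite set $S\subset\mathbb Q$, let $\Gamma_S$ be the subgroup fixing each point of $S$. The *gaps* of $S$ are the $|S|+1$ open intervals that form $\mathbb Q\setminus S$. An *$S$-type* is an orbit of items under $\Gamma_S$. It is specified by a sort and by the point or gap of $S$ in which each value lies. Hence each sort has at most $(2|S|+1)^k$ types. We identify a set of types with its union.

## 4 Main Results

### 4.1 From graphs to tiles

Condition 4 of Fact 3.2.1 is the only one that is not local. It becomes local if each node carries a vector of rational ranks that decrease along the arcs. The whole certificate can then be checked on the unfolding trees of depth one of the annotated graph. We may therefore cut the graph into these trees and glue them together again in any way that respects the annotations. The gluing conditions form a tile system.

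**Theorem 4.1.1.** *From a closed formula $\varphi$ one can compute, in exponential time, a tile system of width $O(|\varphi|^2)$ and a set of initial sorts such that the following are equivalent:*

1. *$\varphi$ is finitely satisfiable;*
2. *some initial sort is usable;*
3. *$\varphi$ holds at a node of a finite connected simple graph.*

### 4.2 Solving tile systems

A tile system has infinitely many unknowns and equations. Adding up the equations of each type gives a finite system, but loses the information carried by the order. To recover it, we use the fact that a finite solution has a largest and a smallest value in any chosen set of positions. We name that value and examine the finer types relative to it.

For an $S$-type $\beta$ of tiles, take any $y\in\beta$ and sum the coefficients of $\partial y$ over each $S$-type of ports. The resulting finite vector does not depend on $y$. We denote it by $\bar\partial\beta$.

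**Definition 4.2.1 (Core).** Let $|S|\le k$ and let $A$ be a set of $S$-types of tiles. We define $\mathrm{Core}_S(A)$ by downward induction on $|S|$. A type $\alpha\in A$ is *removable* if one of the following rules applies.

- **Linear rule.** Every nonnegative rational solution of $\sum_{\beta\in A}m_\beta\,\bar\partial\beta=0$ has $m_\alpha=0$.
- **Extremal rule.** We have $|S|<k$, and $\alpha$ occurs in a refuted marking.

Here a *marking* consists of a gap $J$ of $S$, a direction (upper or lower), and a set $M$ of pairs $(\beta,j)$, where $\beta\in A$ and the tiles of $\beta$ have their $j$-th value in $J$. For $(\beta,j)\in M$ and $y\in\beta$, we call $y_j$ a *marked value* of $y$.

Fix a point $s\in J$, depending only on $J$. Let $A_M$ consist of the tiles of $A$ whose marked values are all at most $s$ (upper direction) or all at least $s$ (lower direction). This is a set of $(S\cup\{s\})$-types. The marking is *refuted* if no tile of $\mathrm{Core}_{S\cup\{s\}}(A_M)$ has $s$ as a marked value.

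The set $A$ is *$S$-stable* if it has no removable type. We obtain $\mathrm{Core}_S(A)$ by deleting removable types, one at a time, until the set is stable. ∎

The order of the deletions is irrelevant (Lemma A.1). It is easy to see that the rules never delete a usable sort. The main technical result is that they delete all the others.

**Theorem 4.2.2.** *Let $\mathcal T$ be the set of all tiles of a tile system of width $k$ and description length $L$. A sort is usable if and only if it belongs to $\mathrm{Core}_\emptyset(\mathcal T)$. This set can be computed in time $\big(L\,(2k+1)^k\big)^{O(k)}$.*

### 4.3 Finite satisfiability

In Theorem 4.1.1, $L$ is exponential and $k$ is polynomial in $|\varphi|$. The running time above is then a single exponential.

**Theorem 4.3.1 (Finite satisfiability).** *Finite satisfiability of the two-way graded μ-calculus is EXPTIME-complete. So is satisfiability of the graded μ-calculus on finite connected undirected graphs.*

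The node functions considered in [1] are exactly the functions of the unfolding tree. For classifiers whose dependence on the tree is definable in MSO, emptiness and equivalence can now be decided over graphs of all sizes.

**Corollary 4.3.2.** *Given an MSO sentence on rooted unordered labeled trees, one can decide whether it holds in $\mathbf T_v$ for some node $v$ of some finite undirected graph.*

The algorithm does not construct a model, and the next result shows that no elementary-time algorithm could list one. Let $\mathrm{tow}(1)=2$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$.

**Theorem 4.3.3 (Size of finite models).** *For every $m\ge4$ there is a finitely satisfiable formula of length $2^{2^{O(m)}}$ whose finite models all have more than $\mathrm{tow}(m-2)/m$ nodes. Hence no elementary function of $|\varphi|$ bounds the size of the smallest finite model of $\varphi$.*

Three remarks clarify the scope of these results.

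- *Global axioms.* The formula $\nu X.(\psi\wedge\bigwedge_a\Box_aX)$ imposes $\psi$ on a whole connected component. Thus Theorem 4.3.1 also covers finite satisfiability of $\mu\mathcal{ALCQI}$ concepts with respect to general concept inclusions.
- *Homogeneity.* A rational solution of a tile system can be scaled to an integer one, which is why linear programming suffices. Nominals would destroy this property.
- *Depth of the recursion.* A solution may need a tower of distinct values, but the algorithm never names more than $k$ of them at once. The reason is that, in the completeness proof, all the named values occur in a single tile.

## 5 Worked Examples

Both examples have one port sort, of arity one. We write $[x]$ for the port with value $x$.

**An obstruction due to the order.** Take one tile sort, with boundary $[y]-[x]$ for $x<y$. It describes a permutation along which a rank always increases. For $S=\emptyset$ the coefficients cancel, so the linear rule deletes nothing.

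Now mark $y$, in the upper direction. The tiles with $y\le s$ form two $\{s\}$-types, given by $y<s$ and $y=s$. The port $[s]$ occurs only in the second type, with coefficient $+1$, so the linear rule deletes that type. The marking is refuted, and the sort is not usable.

**A solution that needs additional values.** Take two sorts, with boundaries

$$\partial\tau(x,y,z)=[x]-2[y]+[z],\qquad \partial\sigma(x,y,z)=-[x]+3[y]-2[z].$$

No nonempty solution uses only three values, because the two vectors are linearly independent. With four values,

$$\tau(0,1,3)+\tau(0,2,3)+2\,\tau(1,2,3)+2\,\sigma(0,2,3)$$

is a solution. Both sorts are therefore in the core.

## 6 Conclusion

We have shown that counting, converse and fixed points can be handled together on finite graphs, with the same complexity as on arbitrary graphs, although the smallest models can have non-elementary size. Every obstruction to a finite model is a nested combination of two arguments: double counting, and the choice of an extreme rank.

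Two questions remain. The compactness argument below gives no explicit upper bound on model size to match Theorem 4.3.3. It would also be useful to know whether the method extends to finite entailment of recursive queries in the presence of counting.

## Appendix

### Proof of Theorem 4.1.1

We consider only the labels and roles of $\varphi$, together with the converse roles. Let $O$ be the set of odd priorities.

*Annotations.* An *annotation* $\kappa$ consists of a set of labels, a set $Z_\kappa\subseteq\mathrm{Sub}$, and ranks $r_\kappa:\mathrm{Sub}\times O\to\mathbb Q$. An arc from $\theta$ at $\kappa$ to $\theta'$ at $\kappa'$ is *descending* if $\theta\in Z_\kappa$, $\theta'\in Z_{\kappa'}$ and, for every $q\in O$ with $q\ge\max(\Omega(\theta),\Omega(\theta'))$,

$$r_\kappa(\theta,q)\ge r_{\kappa'}(\theta',q),\quad\text{with strict inequality if }q=\Omega(\theta).$$

An annotation is *consistent* if its labels and $Z_\kappa$ satisfy condition 1 of Fact 3.2.1, and condition 2 can be met with descending arcs. From now on, all annotations are consistent.

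A *half-edge* is a triple $(\kappa,a,B)$, where $B\subseteq Z_\kappa$ is a set of modal formulas with role $a$. It records which formulas send an arc along an edge. Two half-edges $(\kappa,a,B)$ and $(\kappa',\bar a,B')$ *match* if the arc from each $\theta\in B$ at $\kappa$ to its argument at $\kappa'$ is descending, and symmetrically for $B'$.

A *counter vector* $c$ has an entry $c_\theta\in\{0,\dots,n\}$ for each modal formula $\theta$ with number $n$. The vector $c\oplus(a,B)$ is obtained by adding one, capped at $n$, to the entries of the diamonds in $B$ and of the boxes with role $a$ that are not in $B$. We say that $c$ is *accepting* for $\kappa$ if $c_\theta=n$ for each diamond in $Z_\kappa$ and $c_\theta<n$ for each box in $Z_\kappa$.

*The system.* The ports are the half-edges $[\kappa,a,B]$ and the counter ports $[\kappa,c,t]$, with $t\in\mathbb Q$. There are four families of tiles.

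| Tile | Condition | Boundary |
|---|---|---|
| open | none | $[\kappa,0,t]$ |
| add | $t<t'$ | $-[\kappa,c,t]+[\kappa,c\oplus(a,B),t']+[\kappa,a,B]$ |
| close | $c$ is accepting for $\kappa$ | $-[\kappa,c,t]$ |
| link | the half-edges match | $-[\kappa,a,B]-[\kappa',\bar a,B']$ |

Each of these objects consists of discrete data and a list of at most $2|\mathrm{Sub}||O|+2$ rationals. Its values are the distinct entries of the list, in increasing order. Its sort consists of the discrete data and the order pattern of the list. All the conditions above depend only on sorts.

There are at most $2^{|\varphi|}$ counter vectors and exponentially many order patterns, so the system can be written down in exponential time. The initial sorts are those of the open tiles with $\varphi\in Z_\kappa$.

*(1 ⇒ 2).* Take a certificate as in Fact 3.2.1. For $q\in O$, consider its subgraph on the positions of priority at most $q$. Define the $q$-th rank of such a position as the number of positions reachable from it in this subgraph, including itself. Set all other ranks to 0. By condition 4, a position of priority $q$ lies on no cycle of the subgraph. Hence all arcs are descending, and every node $u$ obtains a consistent annotation.

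Each triple $(u,a,u')$ with $(u,u')\in E_a$ defines a half-edge at $u$, which matches the one defined by $(u',\bar a,u)$. For each node, form a chain consisting of an open tile, one add tile per half-edge, and a close tile. The close tile exists by condition 3. Take two copies of every chain and one link tile for every triple. Each half-edge is produced twice and consumed twice, so this is a solution. It contains an initial sort.

*(2 ⇒ 3).* Take a solution containing an initial sort, and pair the positive and negative occurrences of each port. The counter ports arrange the open, add and close tiles into disjoint paths, each leading from an open tile to a close tile. There are no cycles, because $t$ increases. Regard each path as a node, with its annotation and its half-edges. The link tiles join the half-edges into edges $e_1,\dots,e_h$, possibly with loops and parallel edges.

Replace each node $u$ with copies $(u,z)$, for $z\in\mathbb Z_{2h+1}$. Suppose that $e_j$ joins a half-edge of role $a$ at $u$ to one of role $\bar a$ at $u'$. For every $z$, put $((u,z),(u',z+j))$ in $E_a$ and the reverse pair in $E_{\bar a}$. The offsets $\pm j$ are distinct and nonzero, so the resulting graph is simple. Every copy of $u$ has the same half-edges as $u$.

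The sets $Z_\kappa$, the descending arcs given by consistency, and the arcs prescribed by the sets $B$ satisfy conditions 1–3. Suppose that the largest priority $q$ of some cycle were odd. The $q$-th rank would never increase along that cycle and would decrease at least once, which is impossible. So $\varphi$ holds at a node, and we keep the connected component of that node.

The implication (3 ⇒ 1) is trivial. □

### Proof of Theorem 4.2.2

We first analyze the algorithm and prove that it is sound.

**Lemma A.1.** *$\mathrm{Core}_S(A)$ is the largest $S$-stable subset of $A$. In particular, it is monotone in $A$. It can be computed within the time stated in Theorem 4.2.2.*

*Proof.* We use downward induction on $|S|$. We claim that if $B\subseteq A$ and $\alpha\in B$ is removable in $A$, then it is removable in $B$.

For the linear rule, extend a solution over $B$ by zeros. For the extremal rule, restrict the refuted marking $M$ to the types of $B$, obtaining $M'$. Then $B_{M'}\subseteq A_M$, so $M'$ is refuted, by monotonicity at the next level. This proves the claim. Consequently, no deletion affects a stable subset of $A$, and the first assertion follows.

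For a given gap and direction, the largest refuted marking is found as follows. Start with the set $M$ of all eligible pairs. Compute $\mathrm{Core}_{S\cup\{s\}}(A_M)$, and discard each pair $(\beta,j)$ for which this core contains a tile $y\in\beta$ with $y_j=s$. Repeat until nothing changes.

The final marking, possibly empty, is refuted. If $M_0\subseteq M$ is refuted, then $A_M\subseteq A_{M_0}$, so by monotonicity no pair of $M_0$ is discarded. Thus the final marking contains every refuted one.

Let $N=L(2k+1)^k$, which bounds the number of types at every level. One call makes at most $N$ deletions. Each search for a removable type solves at most $N$ linear programs of size polynomial in $N$, and makes at most $2k(kN+1)$ recursive calls. The recursion has depth $k$, so the total time is $N^{O(k)}$. □

**Lemma A.2 (Soundness).** *A solution whose tiles lie in $A$ has all its tiles in $\mathrm{Core}_S(A)$.*

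*Proof.* We use downward induction on $|S|$. It suffices to show that the solution contains no tile of a removable type. For the linear rule, let $m_\beta$ be the number of its tiles of type $\beta$. These numbers satisfy the finite system.

For the extremal rule, suppose that the solution contains a type occurring in an upper marking $M$. Since the solution is finite, it has a largest marked value, which lies in $J$. After applying an element of $\Gamma_S$, we may assume that this value is $s$. The solution now lies in $A_M$ and, by induction, in $\mathrm{Core}_{S\cup\{s\}}(A_M)$. Hence $M$ is not refuted. Lower markings are symmetric. □

Completeness requires three further lemmas. The first turns the absence of solutions into a weight function whose comparisons depend only on order patterns.

**Lemma A.3.** *Suppose that the sort $\tau$ is not usable. There are an ordered field $\mathbb F$ and a $\mathbb Q$-linear map $\Phi:\mathbb V\to\mathbb F$ such that the weights $w(y)=\Phi(\partial y)$ satisfy:*

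1. *$w(y)\ge0$ for all tiles, and $w(y)>0$ for the tiles of sort $\tau$;*
2. *for all tiles $x,y$, all integers $p,p'\ge0$ and all $g\in\Gamma$,*
$$p\,w(x)\le p'w(y)\iff p\,w(gx)\le p'w(gy).$$

*Proof.* Introduce a constant for the image of each port. The requirements are then first-order sentences over ordered fields. By compactness, it suffices to satisfy finitely many of them. These mention a finite set $U$ of values and finitely many pairs $(p,p')$.

Consider the tiles with values in $\{1,\dots,n\}$. No nonnegative rational combination of their boundaries vanishes while giving positive weight to the sort $\tau$, since clearing denominators would give a solution. By Farkas' lemma, some rational linear functional $\Phi_n$ satisfies property 1 on these tiles. Let $w_n$ be its weight function.

Color each set $Y\subseteq\{1,\dots,n\}$ of size at most $2k$ with the truth values of the inequalities $p\,w_n(x)\le p'w_n(y)$. Here $(p,p')$ ranges over the chosen pairs, and $(x,y)$ ranges over the pairs of tiles whose values together form $Y$. Such a pair is named by its two sorts and the positions of its values in $Y$. The number of colors is therefore independent of $n$.

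For large $n$, Ramsey's theorem gives a set of size $|U|$ on whose subsets the color depends only on the cardinality. Map $U$ increasingly onto this set and pull back $\Phi_n$. This satisfies the chosen requirements. □

Let $\alpha$ be an $S$-type, and let $F$ be the set of its *free* coordinates, those whose values are not in $S$. We identify $\alpha$ with a convex open subset of $\mathbb Q^F$.

Call $x,y\in\alpha$ *close* if $\max(x_i,y_i)<\min(x_j,y_j)$ whenever $i<j$. The $\Gamma_S$-orbit of a close pair $(x,y)$ is determined by the signs of the coordinates of $y-x$. For arbitrary $x,y\in\alpha$, consider the subdivision

$$z_l=x+\tfrac ln(y-x),\qquad 0\le l\le n. \tag{1}$$

For large $n$, all pairs $(z_l,z_{l+1})$ and $(z_l,z_{l+2})$ are close. They all lie in the one orbit determined by the signs of $y-x$.

**Lemma A.4.** *Let $\preceq$ be a $\Gamma_S$-invariant total preorder on $\alpha$. Either all elements of $\alpha$ are equivalent, or there are $i\in F$ and $\eta\in\{1,-1\}$ such that $\eta x_i<\eta y_i$ implies $x\prec y$.*

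*Proof.* We may assume $F\ne\emptyset$. By (1) and transitivity, the comparison of $x$ with $y$ depends only on the signs of $y-x$.

For $d\in\mathbb Q^F$, write $d\succeq0$ if $x\preceq x+\varepsilon d$ for small rational $\varepsilon>0$. This depends only on the signs of $d$, and not on $x$. The set of such vectors is closed under addition and contains $d$ or $-d$ for each $d$. It therefore defines a translation-invariant total preorder on $\mathbb Q^F$.

Let $u=\eta e_i$ be a greatest element among the signed unit vectors $\pm e_j$. If $u\preceq0$, all vectors are equivalent to 0, and the first alternative holds. Otherwise $u\succ0$. A vector $d$ with $\eta d_i>0$ has the same signs as

$$u+\sum_{j\ne i}\big(u+\mathrm{sgn}(d_j)\,e_j\big).$$

Every term in parentheses is $\succeq0$, so $d\succ0$. □

The next lemma connects linear functionals on $\mathbb V$ with the finite system of the linear rule. The functional may be unbounded on ports, so we apply Ramsey's theorem to its values modulo 1.

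**Lemma A.5.** *Let $v\in\mathbb V$ have integer coefficients that sum to zero over each $S$-type of ports. Let $\Lambda:\mathbb V\to\mathbb R$ be $\mathbb Q$-linear. If $\Lambda(gv)$ has the same value for all $g\in\Gamma_S$, then this value is 0.*

*Proof.* Otherwise, rescale $\Lambda$ so that the value is $1/2$. Divide $\mathbb R/\mathbb Z$ into $n>2\|v\|_1$ equal arcs. In each gap $J$, choose an increasing sequence $t_J(1)<t_J(2)<\cdots$.

Let $\pi$ be an $S$-type of ports whose free values lie, in order, in the gaps $J_1,\dots,J_r$. A set of positive integers $i_1<\dots<i_r$ determines the port of type $\pi$ with free values $t_{J_1}(i_1),\dots,t_{J_r}(i_r)$. Color this set with the arc that contains the image of the port under $\Lambda$. By Ramsey's theorem, there is an infinite set $h_1<h_2<\cdots$ that is homogeneous for all the finitely many types $\pi$.

Let $u_1<\dots<u_m$ be the values outside $S$ that occur in $v$. Choose $g\in\Gamma_S$ mapping each $u_l$ to $t_J(h_l)$, where $J$ is the gap of $u_l$. The ports of $gv$ of any one type have their images in the same arc, and their integer coefficients sum to zero. Thus $\Lambda(gv)$ is within $\|v\|_1/n<1/2$ of an integer, a contradiction. □

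*Completeness.* Suppose that $\tau$ belongs to $\mathrm{Core}_\emptyset(\mathcal T)$ but is not usable. Take $\Phi$ and $w$ from Lemma A.3, and compare tiles by the order of magnitude of their weights:

$$x\preceq y\iff w(x)\le n\,w(y)\ \text{ for some positive integer }n.$$

This is a $\Gamma$-invariant total preorder. Call a triple $(S,A,D)$ *good* if:

- $|S|\le k$ and $A$ is $S$-stable;
- $D$ is a $\Gamma_S$-invariant set of tiles that is convex for $\preceq$;
- each tile of $D$ has positive weight and has all points of $S$ among its values;
- $A$ meets $D$, and each tile of $A\setminus D$ is strictly below each tile of $D$.

Taking $S=\emptyset$, $A=\mathrm{Core}_\emptyset(\mathcal T)$ and $D=\{y:w(y)>0\}$ gives a good triple. Choose a good triple with $|S|$ as large as possible.

Since $A$ has finitely many types and $\preceq$ is total, some type $\alpha\in A$ is *cofinal*: every tile of $A$ is $\preceq$ some tile of $\alpha$. This type meets $D$, so $\alpha\subseteq D$ by invariance. We apply Lemma A.4 to $\alpha$ and obtain a contradiction in both cases.

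*Case 1: all tiles of $\alpha$ are equivalent.* For a tile $y$ of $A$ and $x\in\alpha$, the ratio $w(y)/w(x)$ is bounded by an integer. Let $\rho(y,x)\ge0$ be its standard part, that is, the real infimum of the rationals above it. By property 2 of Lemma A.3, $\rho$ is $\Gamma_S$-invariant.

On pairs from $\alpha$, the function $\rho$ is positive and multiplicative. In a subdivision (1), all the numbers $\rho(z_{l+1},z_l)$ and $\rho(z_{l+2},z_l)$ have a common value. This value equals its own square, so it is 1. It follows that $\rho=1$ on $\alpha\times\alpha$.

Fix $x^0\in\alpha$ and put $\lambda(y)=\rho(y,x^0)$. For $g\in\Gamma_S$,

$$\lambda(gy)=\rho(gy,gx^0)\,\rho(gx^0,x^0)=\lambda(y).$$

The vectors $v$ for which $|\Phi(v)|/w(x^0)$ is bounded by an integer form a subspace of $\mathbb V$. On this subspace, the standard part of $\Phi(v)/w(x^0)$ is $\mathbb Q$-linear. Extend it to a $\mathbb Q$-linear map $\Lambda:\mathbb V\to\mathbb R$. Then $\Lambda(\partial y)=\lambda(y)$ for all tiles $y$ of $A$.

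Since $A$ is stable, there are nonnegative integers $m_\beta$ with $\sum_{\beta\in A} m_\beta\bar\partial\beta=0$ and $m_\alpha>0$. Choose tiles $y_\beta\in\beta$ and put $v=\sum m_\beta\,\partial y_\beta$. The coefficients of $v$ sum to zero over each $S$-type of ports. However, for all $g\in\Gamma_S$,

$$\Lambda(gv)=\sum_\beta m_\beta\lambda(y_\beta)\ge m_\alpha>0 .$$

This contradicts Lemma A.5.

*Case 2: a free coordinate $i$ dominates.* We assume $\eta=1$. The other sign is symmetric and uses a lower marking. The tiles of $\alpha$ contain $S$ and a free value, so $|S|<k$. Let $J$ be the gap containing their $i$-th value. For an arbitrary tile $y$, put

$$I(y)=\{x_i: x\in\alpha,\ x\preceq y\}.$$

Every point of $J$ is the $i$-th value of some tile of $\alpha$. Hence, by Lemma A.4, $I(y)$ is an initial segment of $J$. Let $c(y)$ be its supremum in the extended reals, with $c(y)=\inf J$ if it is empty. The function $c$ has three properties.

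- (a) If $y\preceq y'$, then $c(y)\le c(y')$. Consequently, $c(y)<c(y')$ implies $y\prec y'$.
- (b) For $x\in\alpha$, we have $c(x)=x_i$. By cofinality, $c(y)<\sup J$ for all tiles $y$ of $A$.
- (c) Either $c(y)$ is an endpoint of $J$, or $c(y)=y_j\in J$ for an index $j$ that depends only on the $S$-type of $y$.

To see (c), note that $I(gy)=gI(y)$ for $g\in\Gamma_S$. In particular, $I(y)$ is invariant under all maps that fix $S$ and the values of $y$. These maps are transitive on each of the open intervals into which the values of $y$ divide $J$. So $I(y)$ cannot end inside such an interval. The same identity shows that $j$ is constant on the type of $y$.

Let $M$ be the upper marking consisting of the pairs $(\beta,j)$ with $\beta\in A$ and $c(y)=y_j\in J$ for $y\in\beta$. It contains $(\alpha,i)$. Since $A$ is stable, $M$ is not refuted. With $s$ the chosen point of $J$, put

$$S'=S\cup\{s\},\qquad A'=\mathrm{Core}_{S'}(A_M),\qquad D'=\{y: c(y)=s\}.$$

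The set $D'$ is $\Gamma_{S'}$-invariant, and it is convex by (a). By (a) and (b), each of its tiles lies between two tiles of $\alpha$, so $D'\subseteq D$. These tiles therefore have positive weight and contain $S$. They also contain $s$, by (c).

The set $A'$ is $S'$-stable, and it meets $D'$ because $M$ is not refuted. By (b), (c) and the definition of $A_M$, every tile of $A'$ has $c(y)\le s$. Hence the tiles of $A'\setminus D'$ are strictly below those of $D'$, by (a).

Thus $(S',A',D')$ is good, contradicting the maximality of $|S|$. Together with Lemmas A.1 and A.2, this proves the theorem. □

### Proof of Theorem 4.3.1 and Corollary 4.3.2

The upper bounds follow from Theorems 4.1.1 and 4.2.2. For undirected graphs, use a single role $a=\bar a$ and statement 3 of Theorem 4.1.1.

For hardness, we use the following standard problem [29]. Given basic modal formulas $\chi$ and $\chi'$, decide whether some directed graph satisfies $\chi$ everywhere and $\chi'$ somewhere. This problem is EXPTIME-hard, and its positive instances have finite models. By naming subformulas with new labels, we may assume that both formulas have modal depth at most one.

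Introduce labels $C_0,C_1,C_2$, and replace each $\Diamond\psi$ with

$$\bigvee_{i\in\mathbb Z_3}\big(C_i\wedge\Diamond(C_{i+1}\wedge\psi)\big).$$

Require the translation of $\chi'$ at the current node. Using a greatest fixed point, require throughout its component the translation of $\chi$ and exactly one label $C_i$.

An undirected model gives a directed one by keeping the edges from $C_i$ to $C_{i+1}$, with this orientation. Conversely, a finite directed model gives an undirected one on $V\times\mathbb Z_3$, by joining $(u,i)$ to $(v,i+1)$ for every arc $(u,v)$. This proves hardness.

For the corollary, every MSO sentence on rooted unordered trees can be effectively translated into an equivalent graded μ-calculus formula whose modalities range over children [27, 28]. The projection from $\mathbf T_v$ to the graph preserves labels and maps the children of each tree node bijectively to the neighbors of its image. By induction on formulas and fixed-point approximants, the formula holds at the root of $\mathbf T_v$ exactly when it holds at $v$. Theorem 4.3.1 now applies. □

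### Proof of Theorem 4.3.3

For an increasing tuple $x$, its *face* $x^{(i)}$ is obtained by deleting the $i$-th entry. A distribution on increasing $j$-tuples is *$\varepsilon$-even* if the laws of any two faces differ by at most $\varepsilon$ on every event.

**Lemma A.6.** *Let $3\le j\le m$. If there is a $(16m)^{-j}$-even distribution on increasing $j$-tuples from $\{0,\dots,N-1\}$, then $N>\mathrm{tow}(j-2)$.*

*Proof.* For $j=3$, we have $N\ge3$. Let $j\ge4$, $\varepsilon=(16m)^{-j}$ and $h=\lceil\log_2N\rceil$. For $x<y$, let $\delta(x,y)\in\{0,\dots,h-1\}$ be the highest binary position in which they differ. For $x<y<z$, the numbers $\delta(x,y)$ and $\delta(y,z)$ are distinct, and $\delta(x,z)$ is their maximum. Write $\delta_i=\delta(x_i,x_{i+1})$.

Let $U_{abc}$ be the event $\delta(x_a,x_b)<\delta(x_b,x_c)$. Then

$$U_{123}\subseteq U_{124}\supseteq U_{134}\subseteq U_{234}.$$

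Consecutive triples in this list occupy the same positions in two different faces, so the probabilities of the corresponding events differ by at most $\varepsilon$. The symmetric difference of $U_{123}$ and $U_{234}$ thus has probability at most $3\varepsilon$.

The same holds for any four consecutive indices. Hence $(\delta_1,\dots,\delta_{j-1})$ is strictly monotone, except with probability at most $3j\varepsilon\le1/2$. The reflection $x\mapsto2^h-1-x$ reverses this sequence and preserves evenness. We may therefore assume that the sequence is increasing with probability $p\ge1/4$. Let $P$ be its law conditioned on this event.

In the increasing case, deleting $x_{i+1}$ deletes $\delta_i$ from the sequence. In the decreasing case, the sequence of every face is decreasing and has length at least two. So, for a set $W$ of increasing $(j-2)$-tuples, the probability that the sequence of $x^{(i+1)}$ belongs to $W$ equals $p\,P(\delta^{(i)}\in W)$ plus an error in $[0,3j\varepsilon]$.

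It follows that $P$ is $4(\varepsilon+3j\varepsilon)$-even, and hence $(16m)^{-(j-1)}$-even. By induction, $h>\mathrm{tow}(j-3)$. Therefore $N>2^{h-1}\ge\mathrm{tow}(j-2)$. □

**Lemma A.7.** *For all positive integers $m\ge2$ and $K$, there is a finitely supported rational distribution on increasing $m$-tuples whose face laws $P_i$ satisfy $\sum_{i=2}^m\|P_i-P_1\|_1\le1/K$.*

*Proof.* By the minimax theorem, the minimum of this sum over distributions with entries in $\{1,\dots,N\}$ equals

$$\max_{f_2,\dots,f_m}\ \min_x\ \sum_{i=2}^m\big(f_i(x^{(i)})-f_i(x^{(1)})\big),$$

where each $f_i$ maps $(m-1)$-tuples to $[-1,1]$. By Ramsey's theorem, if $N$ is large enough in terms of $m$ and $K$, there is always an $m$-tuple on whose faces each $f_i$ varies by at most $1/(mK)$. The minimum is thus at most $1/K$. As the optimum of a rational linear program, it is attained at a rational distribution. □

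*The formula.* Put $K=(16m)^m$. We use a label $T$ and roles $a_1,\dots,a_m,e$, with distinct converses. Nodes with label $T$ are *tuple nodes*, and the others are *face nodes*.

Define the *track graph* on the pairs $(t,j)$, where $t$ is a tuple node and $1\le j\le m$. It has *strict* arcs $(t,j+1)\to(t,j)$. It has a *plain* arc $(t,j)\to(t',j')$ when, for some $i\ne j$ and $i'\ne j'$:

- an $a_i$-neighbor of $t$ is an $a_{i'}$-neighbor of $t'$; and
- the position of $j$ in $\{1,\dots,m\}\setminus\{i\}$ equals that of $j'$ in $\{1,\dots,m\}\setminus\{i'\}$.

The formula $\varphi_m$ says that the current node is a tuple node and that the following hold throughout its component.

1. Each tuple node has exactly one $a_i$-neighbor for each $i$, and this is a face node. For each $i$, a face node has at most one tuple node as an $\bar a_i$-neighbor. It is called *incomplete* if it has none for some $i$.
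2. Each incomplete face node has at least $K$ tuple nodes as $e$-neighbors. Each tuple node has at most one $\bar e$-neighbor.
3. No path of the track graph contains infinitely many strict arcs.

Conditions 1 and 2 are graded modal conditions. A path violating condition 3 starts at $(t,j)$ exactly when $t$ belongs to the $j$-th component of

$$\nu(X_1,\dots,X_m).\ \mu(Y_1,\dots,Y_m).\ \Big(T\wedge\Big(X_{j-1}\vee\bigvee_{i,i',j'}\Diamond_{a_i}\Diamond_{\bar a_{i'}}Y_{j'}\Big)\Big)_{j=1}^m .$$

Here $X_0=\bot$, and the disjunction ranges over the indices allowed for plain arcs from $j$. The usual elimination of simultaneous fixed points takes $O(m)$ substitution steps, each of which at most squares the length. So $\varphi_m$ has length $2^{2^{O(m)}}$.

*A finite model exists.* Clear the denominators in Lemma A.7 to obtain a multiset of $n$ tuples, and make each tuple a node. For each $(m-1)$-tuple $y$, let $n_i(y)$ count the tuples whose $i$-th face is $y$. Create $\max_i n_i(y)$ face nodes for $y$. For each $i$, connect the $n_i(y)$ tuples bijectively, through $a_i$, to the first $n_i(y)$ of these nodes.

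The number of incomplete nodes is

$$\sum_y\big(\max_i n_i(y)-\min_i n_i(y)\big)\le\sum_y\sum_{i=2}^m|n_i(y)-n_1(y)|\le n/K.$$

Each of them can therefore be given $K$ tuple nodes of its own as $e$-neighbors. Finally, give the track $(t,j)$ the $j$-th entry of the tuple $t$. Plain arcs preserve this value and strict arcs decrease it, so condition 3 holds.

*Every finite model is large.* Consider the component of a node satisfying $\varphi_m$, and let $n\ge1$ be its number of tuple nodes. By condition 2, it has at most $n/K$ incomplete face nodes.

Give each track the number of tracks reachable from it, including itself. This number lies in $\{1,\dots,mn\}$. Plain arcs are symmetric, so they preserve it. By condition 3, strict arcs lie on no cycle, so they decrease it. Each tuple node thus obtains an increasing $m$-tuple. The plain arcs also ensure that all the faces attached to one face node are equal.

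Choose a tuple node uniformly at random. Its $a_i$-neighbor is any given complete face node with probability $1/n$, independently of $i$, and it is incomplete with probability at most $1/K$. The resulting distribution on tuples is therefore $(1/K)$-even. Lemma A.6 gives $mn>\mathrm{tow}(m-2)$. □
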